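\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{restatemain}{Theorem~\ref{thm:main}}
\newtheorem*{restateloss}{Theorem~\ref{thm:loss}}

\newcommand{\x}{\mathbf{x}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\noise}{\boldsymbol{\epsilon}}
\newcommand{\Lam}{\boldsymbol{\Lambda}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\GL}{\mathrm{GL}}
\newcommand{\E}{\mathbb{E}}

\title{Proving Universality of Learned Symmetrization with\\ a Pointwise Error Decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

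\begin{abstract}
We give a short proof that the symmetrized networks of \citet{nguyen2023learning} approximate all continuous equivariant functions, although the matrices they average over may fall outside the symmetry group.
The original proof uses an auxiliary model, a universality lemma for that model, and a decomposition of the sampling distribution.
We replace all three with one triangle inequality, applied to each sampled matrix.
The proof needs weaker assumptions and gives an explicit error bound.
One further step shows that, under the same compactness assumption, a small orbit distance loss suffices even if no sample lies in the group.
\end{abstract}

\section{Introduction}

A model with built-in symmetry should remain able to express every function that has the symmetry.
For models obtained by averaging an unconstrained network over a group $G$, this property is well understood: it holds for group averaging~\citep{yarotsky2022universal}, frame averaging~\citep{puny2022frame}, canonicalization~\citep{kaba2023equivariance}, and probabilistic symmetrization~\citep{kim2023learning}.
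We study the more permissive model of \citet{nguyen2023learning}, which turns a base function $\phi_\theta:\cX\to\cY$ into
\begin{align}\label{eq:model}
    \Phi_{\theta,\omega}(\x)=\E_{\h\sim p_\omega(\cdot|\x)}\big[\h\cdot\phi_\theta(\h^{-1}\cdot\x)\big].
\end{align}
Here $\h$ is a random invertible matrix produced by a second network.
A training loss, the orbit distance, pulls $\h$ toward $G$ but does not force it to lie there.
The main theoretical guarantee for this model is the universality theorem in their Appendix~A.4.2, which is our subject.
Their other three theorems are quickly verified, and we include them in Appendix~\ref{sec:remaining}.

The obstacle to universality is that \eqref{eq:model} need not return an equivariant target $\psi$ when given $\phi_\theta=\psi$.
The usual proofs rely on exactly this property, which \citet{dym2024equivariant} isolate in their notion of an equivariant projection operator.
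\citet{nguyen2023learning} therefore take a detour.
They introduce a second model that averages over a reference distribution on $G$, and prove that it is universal.
They then freeze $\theta$, subtract a multiple of the reference distribution from $p_\omega$, and compare the two models by bounding two integrals.
We know of no other proof of their theorem.

Our approach is to measure the effect of leaving $G$ on the \emph{target} instead of on the network.
For the target, this effect is exactly zero on every sample that lies in $G$.
The way the samples are distributed within $G$ is then irrelevant, and there is no second distribution or model to compare with.
What remains is a proof of a few lines, in which $\theta$ and $\omega$ are chosen independently of each other.

\section{Pointwise Error Decomposition}\label{sec:decomposition}

\paragraph{Problem Definition}
Let $G$ be a subgroup of $\GL(n)$, not necessarily compact.
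Let $\GL(n)$ act on finite-dimensional normed spaces $\cX$ and $\cY$ through continuous representations $\rho_\cX$ and $\rho_\cY$, both written with a dot.
We write $\|u\|_{\cK}=\sup_{\x\in\cK}\|u(\x)\|$.
A family of continuous maps $\phi_\theta$ is a \emph{continuous universal approximator} if $\inf_\theta\|\phi_\theta-\psi\|_\cK=0$ for every continuous $\psi:\cX\to\cY$ and every compact $\cK\subset\cX$.
We call $\Phi_{\theta,\omega}$ \emph{universal for $G$ equivariant functions} if $\inf_{\theta,\omega}\|\Phi_{\theta,\omega}-\psi\|_\cK=0$ for every compact $\cK$ and every continuous $\psi$ satisfying $\psi(g\cdot\x)=g\cdot\psi(\x)$ for all $g\in G$ and $\x\in\cX$.

Each $p_\omega(\cdot|\x)$ is a Borel probability measure on $\GL(n)$.
We assume only the following about it.
\begin{definition}\label{defn:concentration}
    The family $p_\omega$ \emph{concentrates on $G$} if for every compact $\cK\subset\cX$ there is a compact $\cH\subset\GL(n)$ such that, for every $0<\alpha<1$, some $\omega$ satisfies\footnote{If $G$ is not a Borel set, the second condition means that some Borel subset of $G$ has mass at least $1-\alpha$. That subset then replaces $G$ in the indicator in the proof of Theorem~\ref{thm:main}. Under \eqref{eq:original}, one can take the support of $\mu(\cdot|\x)$.}
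    \begin{align}\label{eq:concentration}
        p_\omega(\cH|\x)=1\quad\text{and}\quad p_\omega(G|\x)\geq1-\alpha\qquad\text{for all }\x\in\cK.
    \end{align}
\end{definition}
\citet{nguyen2023learning} assume more, namely that $p_\omega$ is \emph{approximately compactly supported on $G$}.
This requires $p_\omega$ to be equivariant.
It also requires an equivariant reference distribution $\mu(\cdot|\x)$, supported on $G$, whose supports have a compact union over each compact set of inputs.
With the same quantifiers as in Definition~\ref{defn:concentration}, it then asks that
\begin{align}\label{eq:original}
    \operatorname{supp}p_\omega(\cdot|\x)\subset\cH\quad\text{and}\quad p_\omega(\cdot|\x)\geq(1-\alpha)\,\mu(\cdot|\x)\qquad\text{for all }\x\in\cK.
\end{align}
Since $\mu(G|\x)=1$, condition \eqref{eq:original} implies \eqref{eq:concentration}.

\paragraph{Pointwise Error Decomposition}
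Fix an equivariant target $\psi$.
Before taking any expectation, we split the error of a single sample $\h$ as
\begin{align}\label{eq:split}
    \h\cdot\phi_\theta(\h^{-1}\cdot\x)-\psi(\x)
    =\h\cdot(\phi_\theta-\psi)(\h^{-1}\cdot\x)
    +\underbrace{\h\cdot\psi(\h^{-1}\cdot\x)-\psi(\x)}_{\Delta(\h,\x)}.
\end{align}
The first term is small when $\phi_\theta$ is close to $\psi$, whether or not $\h\in G$.
The second term, the \emph{equivariance defect} of the target, does not involve $\theta$ and vanishes when $\h\in G$.
Averaging these two observations gives the theorem (proof in Appendix~\ref{sec:proofs}):
\begin{theorem}\label{thm:main}
    Let $\phi_\theta$ be a continuous universal approximator.
    Suppose $p_\omega$ concentrates on $G$, as it does whenever it is approximately compactly supported on $G$.
    Then $\Phi_{\theta,\omega}$ is universal for $G$ equivariant functions.
\end{theorem}
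The ingredients have precedents.
Our estimate of the first term is the standard one for averages within $G$; see \citet[Theorem~4]{puny2022frame} and \citet[Theorem~2]{kim2023learning}.
Defects like $\Delta$ are a common measure of approximate equivariance~\citep{wang2022approximately,petrache2023approximation,berndt2026approximate}.
Bounding a stray contribution by its mass times a uniform bound is also a step in \citet{nguyen2023learning}.
The simplification comes from applying that step to $\Delta$, sample by sample.
None of these results is used as a black box.

\paragraph{Discussion on Generality}
Both \eqref{eq:concentration} and \eqref{eq:original} require most samples to lie exactly in $G$, whereas training only aims to make the expected orbit distance loss small.
This loss is
\begin{align}\label{eq:loss}
    \ell(\h)=\|f(\h)-f(\I)\|,
\end{align}
where $f:\GL(n)\to\mathbb{R}^k$ is an \emph{orbit separating invariant}, meaning that $f(\h)=f(\h')$ if and only if $G\h=G\h'$.
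In particular, $\ell$ vanishes exactly on $G$.
The decomposition \eqref{eq:split} can use this loss directly (proof in Appendix~\ref{sec:proofs}):
\begin{theorem}\label{thm:loss}
    Let $f$ be a continuous orbit separating invariant.
    Theorem~\ref{thm:main} remains true when the condition $p_\omega(G|\x)\geq1-\alpha$ in \eqref{eq:concentration} is replaced by $\E_{\h\sim p_\omega(\cdot|\x)}[\ell(\h)]\leq\alpha$.
\end{theorem}
This assumption is weaker, because \eqref{eq:concentration} gives $\E[\ell(\h)]\leq\alpha\max_\cH\ell$.
Like the original theorem, both results concern the existence of good parameters, and make no claim that training finds them.

\section{Examples}\label{sec:examples}

Three examples show what the assumptions allow and what they must exclude.

\paragraph{Samples That Never Lie in the Group}
Let $G=\mathrm{O}(n)$ and $f(\h)=\h^\top\h$.
For $0<\omega\leq1$, sample $\h=(1+\omega)\mathbf{U}$ with $\mathbf{U}$ uniform on $G$.
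Then $p_\omega(G|\x)=0$, so \eqref{eq:original} always fails.
However, all samples lie in the compact set $\{t\mathbf{U}:1\leq t\leq2,\ \mathbf{U}\in G\}$, and $\ell(\h)=(2\omega+\omega^2)\|\I\|\to0$ as $\omega\to0$.
Theorem~\ref{thm:loss} therefore applies.

\paragraph{Approximate Inverses}
In their experiments, \citet{nguyen2023learning} replace $\h^{-1}$ by $\h^\dagger=\Lam\h^\top\Lam$, where $\Lam=\I$ for $\mathrm{SO}(2)$ and $\Lam=\mathrm{diag}(1,-1,-1,-1)$ for $\mathrm{O}(1,3)$.
The map $\h\mapsto\h^\dagger$ is continuous from $\GL(n)$ to itself and agrees with inversion on $G$.
These are the only properties of inversion that the proofs of Theorems~\ref{thm:main} and~\ref{thm:loss} use, so both theorems hold with $\h^\dagger$ in \eqref{eq:model}.

\paragraph{Nearly Singular Samples}
Let $n=1$, $G=\{1\}$, and $\cX=\cY=\mathbb{R}$, with the trivial action on $\cX$ and $\h\cdot y=y/\h$ on $\cY$.
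For $0<\omega<1/2$, sample $\h=1$ with probability $1-\omega$, and $\h=-\omega/(1-\omega)$ otherwise.
All samples lie in $[-1,1]$, and the mass outside $G$ tends to zero with $\omega$.
Yet $\E[1/\h]=0$, so $\Phi_{\theta,\omega}=0$ for all parameters.
Thus, in the original theorem as in ours, $\cH$ must be understood as a compact set of \emph{invertible} matrices, chosen before $\alpha$.

\paragraph{Conclusion}
Universality of the model in \eqref{eq:model} follows from the identity \eqref{eq:split} and the triangle inequality.
It needs neither a reference distribution nor equivariance of $p_\omega$, and the same identity connects it to the loss used in training.

\appendix

\section{Proofs and Supplementary Discussions}

\subsection{Proof of Theorem~\ref{thm:main} and Theorem~\ref{thm:loss}}\label{sec:proofs}

\begin{restatemain}
    Let $\phi_\theta$ be a continuous universal approximator.
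    Suppose $p_\omega$ concentrates on $G$, as it does whenever it is approximately compactly supported on $G$.
    Then $\Phi_{\theta,\omega}$ is universal for $G$ equivariant functions.
\end{restatemain}
\begin{proof}
Fix a continuous equivariant $\psi$ and a compact $\cK$, and take $\cH$ from Definition~\ref{defn:concentration}.
By continuity of the actions, $\cK'=\{\h^{-1}\cdot\x:\h\in\cH,\ \x\in\cK\}$ is compact and $c=\max_{\h\in\cH}\|\rho_\cY(\h)\|_{\mathrm{op}}$ is finite.
On $\cH\times\cK$ we have $\|\Delta\|\leq M:=c\|\psi\|_{\cK'}+\|\psi\|_\cK$, and equivariance of $\psi$ gives $\Delta(\h,\x)=0$ for $\h\in G$.
Hence, by \eqref{eq:split},
\begin{align*}
    \|\h\cdot\phi_\theta(\h^{-1}\cdot\x)-\psi(\x)\|\leq c\,\|\phi_\theta-\psi\|_{\cK'}+M\,\mathbf{1}[\h\notin G]\qquad(\h\in\cH,\ \x\in\cK).
\end{align*}
For any $\omega$ satisfying \eqref{eq:concentration}, taking the expectation over $\h$ gives
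\begin{align}\label{eq:bound}
    \|\Phi_{\theta,\omega}-\psi\|_\cK\leq c\,\|\phi_\theta-\psi\|_{\cK'}+M\alpha.
\end{align}
None of $c$, $M$, $\cK'$ depends on $\theta$ or $\alpha$.
The first term can be made arbitrarily small by the choice of $\theta$, and the second by the choice of $\alpha$.
\end{proof}

The extension changes only the bound on $\Delta$.
We use the device from the classical proof of Korovkin's theorem~\citep{korovkin1953convergence}: bound a continuous function by a small constant plus a large multiple of a test function.

\begin{restateloss}
    Let $f$ be a continuous orbit separating invariant.
    Theorem~\ref{thm:main} remains true when the condition $p_\omega(G|\x)\geq1-\alpha$ in \eqref{eq:concentration} is replaced by $\E_{\h\sim p_\omega(\cdot|\x)}[\ell(\h)]\leq\alpha$.
\end{restateloss}
\begin{proof}
Take $\psi$, $\cK$, $\cH$, $\cK'$, and $c$ as above, and fix $\delta>0$.
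The subset of $\cH\times\cK$ where $\|\Delta\|\geq\delta$ is compact.
On it we have $\h\notin G$, and so $\ell(\h)>0$.
The continuous function $\|\Delta\|/\ell$ is therefore bounded there by some $C_\delta\geq0$, which gives
\begin{align*}
    \|\Delta(\h,\x)\|\leq\delta+C_\delta\,\ell(\h)\qquad(\h\in\cH,\ \x\in\cK).
\end{align*}
For any $\omega$ satisfying the modified condition, taking the expectation in \eqref{eq:split} yields
\begin{align*}
    \|\Phi_{\theta,\omega}-\psi\|_\cK\leq c\,\|\phi_\theta-\psi\|_{\cK'}+\delta+C_\delta\,\alpha.
\end{align*}
Suitable $\theta$ and $\alpha$ make this at most $3\delta$.
\end{proof}

\subsection{Supplementary Discussion on Regularity}\label{sec:regularity}

Our setting spells out two conventions that \citet{nguyen2023learning} use implicitly.
The first is continuity of the representations, which they use to conclude that compact sets have compact images.
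The second is continuity of the target, which they approximate uniformly by continuous base functions.
It cannot be omitted from their statement: for $G=\{\I\}$ and $\h=\I$ we have $\Phi_{\theta,\omega}=\phi_\theta$, and uniform limits of continuous functions are continuous.

Our proof of Theorem~\ref{thm:main} in fact needs less.
The bound \eqref{eq:bound} holds whenever $\phi_\theta$ is measurable, $\psi$ is equivariant, and both are bounded on compact sets.
For such base functions, the model approximates every such target that the base functions themselves approximate uniformly on compact sets.

\subsection{Proof of Equivariance and Orbit Distance Properties}\label{sec:remaining}

For completeness, we verify the remaining theorems of \citet{nguyen2023learning}.
They are not used above, and we claim no novelty for the arguments.
The first is their equivariance theorem together with its lemma on sampling.
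We phrase it with laws instead of densities, as in the Markov kernel treatment of \citet{cornish2024stochastic}.
Call $p_\omega$ \emph{equivariant} if $\h\sim p_\omega(\cdot|\x)$ implies $g\h\sim p_\omega(\cdot|g\cdot\x)$ for all $g\in G$.

\begin{proposition}
    For equivariant $p_\omega$, the model $\Phi_{\theta,\omega}$ is equivariant wherever its expectation exists.
    Moreover, the law of $\h=q_\omega(\x,\noise)$ is equivariant whenever $q_\omega(g\cdot\x,g\cdot\noise)=g\,q_\omega(\x,\noise)$ and $g\cdot\noise$ has the same law as $\noise$, for all $g\in G$.
\end{proposition}
\begin{proof}
With $\h\sim p_\omega(\cdot|\x)$, we have $\Phi_{\theta,\omega}(g\cdot\x)=\E[g\h\cdot\phi_\theta(\h^{-1}g^{-1}g\cdot\x)]=g\cdot\Phi_{\theta,\omega}(\x)$.
For the second claim, $q_\omega(g\cdot\x,\noise)$ has the same law as $q_\omega(g\cdot\x,g\cdot\noise)=g\,q_\omega(\x,\noise)$.
\end{proof}

The last statement combines their Theorems~1 and~2.
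Let $G$ act by $\h\mapsto\rho(g)\h$ on $\mathbb{R}^{n\times n}$, or on its full-rank part, where $\rho:G\to\GL(n)$ is any representation.
Write $[\h]$ for the orbit of $\h$.

\begin{proposition}
    If $f$ is an orbit separating invariant for this action, then $d([\h],[\h'])=\|f(\h)-f(\h')\|$ is a metric on the set of orbits.
    For any metric $d$ on that set, $d([\h],[\I])$ takes its minimum value $0$ exactly when $\h\in\rho(G)$.
\end{proposition}
\begin{proof}
The map $[\h]\mapsto f(\h)$ is well defined and injective, and the pullback of a metric along an injection is a metric.
For any metric, $d([\h],[\I])=0$ is equivalent to $[\h]=[\I]$, that is, to $\h\in[\I]=\rho(G)$.
\end{proof}

\end{document}
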